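# Mamba Bases Are Sigmoids: A Short Proof of the Haar Wavelet Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba differs from earlier State-Space Models (SSMs) in letting the input control the time step of its recurrence. Huang et al. (2025) account for part of its advantage with a theorem: three Mamba basis functions can approximate any Haar wavelet. We give a shorter proof, based on an exact identity. With suitable weights, a Mamba basis function equals one fixed sigmoid composed with an increasing affine function of time, which we are free to choose. From this identity we obtain (i) convergence at every point, the jumps included; (ii) uniform accuracy outside three arbitrarily short intervals; and (iii) convergence in $L^p$ for every finite $p\ge1$. Uniform accuracy on the whole domain, which the original wording suggests, is impossible for any choice of weights. As a complement, we shorten the associative recall constructions of the same paper.

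## 1 Introduction

State-Space Models compress the history of a signal into a state that evolves linearly. Each coordinate of the state is the inner product of the signal with a *basis function*. In the time-invariant model S4D (Gu et al., 2022), these functions are exponentials. In the S6 layer of Mamba (Gu & Dao, 2023), they also depend on an input-controlled time step $\Delta$.

The main theorem of Huang et al. (2025, Thm. 1) says that this freedom lets three basis functions approximate a Haar wavelet. Its proof drives $\Delta$ to infinity on one interval and to zero on another, and passes to the limit inside an integral. We address two questions: (i) can this singular limit be avoided? (ii) in exactly what sense does the approximation hold?

For question (i), we set the decay rate equal to the slope of the affine map inside $\Delta$. One change of variables then identifies the basis function with a sigmoid, and it only remains to rescale its argument.

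For question (ii), the original statement needs a correction. It asks for an error below $\epsilon$ at all $s\in[0,1]$. As a uniform bound this is false, because the basis functions are continuous and the wavelet is not. The original argument supports pointwise convergence. We prove this at every point, and we prove the uniform bound outside arbitrarily short intervals at the jumps.

Our contributions are the following:

- We prove the Haar wavelet theorem by a change of variables, with no limit under an integral, and show that the exceptional intervals cannot all be removed (Sec. 4).
- We reprove the associative recall theorems of Huang et al. for the Mamba and S4D mixers without random projections. For Mamba-2, we determine the state size needed to be correct on all inputs (Sec. 5). This part is independent of the main proof.

## 2 Related Work

**Expressivity of SSMs.** The view of SSM states as projections onto basis functions comes from HiPPO (Gu et al., 2020). Huang et al. (2025) applied it to Mamba, and theirs is the only earlier proof of the Haar wavelet theorem that we know. We keep two of their ideas: writing the wavelet as three steps, and feeding $\Delta$ an affine function of time. Solozabal et al. (2026) take a different route to wavelets, deriving the state matrix from a wavelet frame.

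**Sigmoids and Gates.** Rescaling a sigmoid to approximate a step is classical; see Cybenko (1989). Gu & Dao (2023, Thm. 1) observed that one discrete step of S6 can act as a logistic gate. Our identity (4) concerns the whole continuous-time basis function, and its sigmoid is not the logistic function.

**Associative Recall.** Multi-Query Associative Recall (MQAR) was introduced by Arora et al. (2024). Delaying the keys by one position and matching them against the query is a known mechanism. It appears in Fu et al. (2023), in the Mamba-2 and Induction Heads constructions of Huang et al. (2025), and in the Mamba circuit of Koren et al. (2026). The last two papers reduce the dimension with the Johnson–Lindenstrauss lemma, where we use standard nearest-codeword decoding. Koren et al. also give lower bounds on memory, and Guo et al. (2026) bound the key dimension needed for exact reconstruction in linear attention. Our lower bound concerns classification and uses the familiar sign-pattern argument for linear threshold functions (cf. Cover, 1965).

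## 3 Preliminaries: Mamba Bases and Haar Wavelets

We work in the setting of Huang et al. (2025, Sec. 4.1). An integrable signal $x:[0,1]\to\mathbb R$ is augmented with its time position, $\tilde x_r=[x_r;r]$. At time $1$, a coordinate of the S6 state equals $\int_0^1 g(s)\,x_s\,ds$, where $g$ is the *Mamba basis function*

$$
g(s)=B\exp\Big(-\lambda\int_s^1\Delta(\tilde x_r)\,dr\Big),\qquad \Delta(\tilde x_r)=\operatorname{SoftPlus}(\operatorname{Linear}(\tilde x_r)). \tag{1}
$$

Here $\lambda\ge0$, $B\in\mathbb R$, $\operatorname{SoftPlus}(z)=\log(1+e^z)$, and $\operatorname{Linear}$ is an affine map. As in the original proof, each basis function has its own $\Delta$.

For $j\ge0$ and $0\le k<2^j$, put

$$
A=2^{j/2},\qquad (a_1,a_2,a_3)=2^{-j}\big(k,\ k+\tfrac12,\ k+1\big).
$$

The Haar wavelet $\psi_{j,k}$ equals $A$ on $[a_1,a_2)$, equals $-A$ on $[a_2,a_3)$, and vanishes elsewhere. In terms of the steps $H_a(s)=\mathbf 1[s\ge a]$,

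$$
\psi_{j,k}=A\,(H_{a_1}+H_{a_3}-2H_{a_2}). \tag{2}
$$

## 4 SSM Mixer Layer Analysis

In this section we prove the main theorem, and then show that its form of convergence cannot be upgraded to uniform convergence.

### 4.1 Approximation Power: Haar Wavelets from a Single Sigmoid

**Theorem 1.** *Let $\psi_{j,k}$ be a Haar wavelet and let $\epsilon,\delta>0$. There are three Mamba basis functions $g_1,g_2,g_3$, independent of the signal $x$, whose error*

$$
E(s)=\big|\psi_{j,k}(s)-\big(g_1(s)+g_3(s)-2g_2(s)\big)\big|
$$

*is less than $\epsilon$ at every $s\in[0,1]$ outside the three open intervals $(a_i-\delta,a_i)$. As $\epsilon,\delta\to0$, we have $E(s)\to0$ at **every** $s\in[0,1]$, and $\|E\|_{L^p}\to0$ for $1\le p<\infty$.*

*Proof.* Define

$$
\Phi(u)=\exp\Big(-\int_u^\infty\operatorname{SoftPlus}(-z)\,dz\Big). \tag{3}
$$

The integrand is positive, is at most $e^{-z}$, and is at least $\log2$ for $z\le0$. So $\Phi$ is a sigmoid: it increases from $0$ at $-\infty$ to $1$ at $+\infty$.

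Given an affine function $\ell$ of slope $w>0$, take $\lambda=w$, $\Delta(\tilde x_r)=\operatorname{SoftPlus}(-\ell(r))$ and $B=A\,\Phi(\ell(1))$. Substituting $z=\ell(r)$ in (1) gives

$$
g(s)=A\,\Phi(\ell(1))\exp\Big(-\int_{\ell(s)}^{\ell(1)}\operatorname{SoftPlus}(-z)\,dz\Big)=A\,\Phi(\ell(s)). \tag{4}
$$

Choose $M>0$ with $\Phi(-M)$ and $1-\Phi(M)$ both below $\epsilon/(4A)$. Let $\ell_i$ be the increasing affine map sending $[a_i-\delta,a_i]$ onto $[-M,M]$, and let $g_i=A\,\Phi\circ\ell_i$. Then $|g_i-AH_{a_i}|$ is below $\epsilon/4$ outside $(a_i-\delta,a_i)$, and is at most $A$ everywhere. By (2), $E<\epsilon$ outside the three intervals and $E\le4A$ everywhere.

Finally, any fixed $s$ lies outside these intervals once $\delta$ is small, and $\|E\|_{L^p}^p\le\epsilon^p+3\delta(4A)^p$. $\square$

**Comparison with the Original Proof.** Huang et al. fix $\lambda=1$ and $B=A$. In our notation, their basis function is

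$$
A\,\big(\Phi(\ell(s))/\Phi(\ell(1))\big)^{1/w},\qquad \ell(s)=w(s-a_i).
$$

Because of the exponent $1/w$, its shape changes with $w$, and to the left of the jump its limit has the indeterminate form $0^0$. Their proof works inside the integral, replacing $\Delta$ by a limit that is infinite before the jump and zero after it. Justifying that step takes an integral estimate or a convergence theorem on each side of the jump.

The choice $\lambda=w$ removes the exponent, and with it this whole step. The only limits needed are those of the fixed function $\Phi$. The values at the jumps and the uniform bound then come from monotonicity, with no separate argument.

**Remark 1.** Our half-open wavelet is the one used in the appendix of Huang et al. Their main text instead assigns the value $-A$ at $s=a_3$, which replaces $H_{a_3}$ by $\mathbf 1[s>a_3]$ in (2). For that convention, replace $(a_3-\delta,a_3)$ by $(a_3,a_3+\delta)$ in the statement and in the choice of $\ell_3$. Nothing else changes, even when $a_3=1$.

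The next corollary records what Theorem 1 means for the layer. Part (b) implies the rate $\mathcal O(2^{-N/(3m)})$ that Huang et al. (2025, Cor. 1) give for $N$ Mamba basis functions, and it needs no wavelet approximation theory. The proof is in App. A.

**Corollary 1.**

*(a) For every $\eta>0$, a fixed linear combination of three S6 state coordinates is within $\eta\|x\|_{L^2}$ of $\langle\psi_{j,k},x\rangle$ for all $x\in L^2[0,1]$.*

*(b) A piecewise-constant function on $[0,1]$ with $m$ discontinuities can be approximated arbitrarily well in $L^2$ by a sum of $m+1$ Mamba basis functions.*

### 4.2 Sharpness: Uniform Approximation Is Impossible

**Proposition 1.** *Let $\epsilon<2^{j/2}$. For every integrable signal, any finite linear combination of Mamba basis functions differs from $\psi_{j,k}$ by more than $\epsilon$ throughout some nonempty open interval with endpoint $a_2$.*

The reason is that a continuous function cannot follow a jump of height $2A$; see App. A. Theorem 1 therefore departs from the literal wording of Huang et al. only by allowing arbitrarily short exceptional intervals, and every construction needs such an interval.

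**Remark 2.** The literal wording does hold if one drops the SoftPlus form and allows a non-integrable $\Delta$, with $e^{-\infty}=0$. Take $\lambda=1$, $B=A$, and let $\Delta(r)=1/(a_i-r)$ for $r<a_i$ and $\Delta(r)=0$ otherwise. Then $g_i=AH_{a_i}$, so the error is zero by (2). This $\Delta$ is outside the S6 parameterization.

## 5 Full Architecture Analysis

Huang et al. also construct one-layer models for MQAR with three different mixers. Each of their proofs builds a large model, compresses it with a random projection, and verifies it again. In this section we build the small models directly.

**Task MQAR.** There are $\kappa$ keys $k_1,\dots,k_\kappa$ and a disjoint vocabulary $V$ with $|V|\ge2$. The input $z_1,\dots,z_T$ first lists each key once, followed by its value in $V$. The rest of the input contains each key once more, as a *query*, among noise tokens from $V$. A model *solves* MQAR if, at every query of every input, the correct value has strictly the largest score. The three architectures are specified in App. B.1.

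**Theorem 2.** *Let $p=\lceil\log_2|V|\rceil$. For all sequence lengths, MQAR is solved by one-layer models with the following embedding size $d$ and state size $N$.*

| Mixer | $d$ | $N$ |
|---|---|---|
| Mamba, without gating | $2\kappa+p$ | $\kappa$ |
| Mamba-2, without gating | $\lceil\log_2(\kappa+1)\rceil+p$ | $\kappa$ |
| S4D, with gating | $\kappa p$ | $1$ |

*Proof sketch.* Each key gets its own memory slot, so a query returns the stored codeword exactly. An affine readout can then decode it as long as the codewords are distinct. Near-orthogonality is unnecessary, and binary expansions suffice. The full proof is in App. B.2.

The first and third rows prove Theorems 2 and 4 of Huang et al. The second row has the embedding size of their Theorem 3, but not its state size $N=\log\kappa$. A remark after their proof restricts that construction to generic inputs, a setting we do not treat. For correctness on all inputs, $N=\kappa$ is optimal, as we prove in App. B.3.

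**Proposition 2.** *If a one-layer, single-head Mamba-2 model without gating solves MQAR at some length $T\ge3\kappa+1$, then $N\ge\kappa$, whatever the embedding size.*

## 6 Conclusion and Future Work

With a time positional encoding, the Mamba basis functions include every translate and dilate of a fixed sigmoid. The Haar wavelet theorem follows by taking three of them. Like the original result, ours concerns representation only, and its weights grow as the transitions become sharper. Whether training finds these sigmoids remains open.

## Impact Statement

This work simplifies and corrects mathematical results about an existing architecture. We foresee no direct societal consequences.

## A Remaining Proofs of Section 4

*Proof of Corollary 1.* (a) The three state coordinates are $\langle g_i,x\rangle$. By Cauchy–Schwarz,

$$
|\langle g_1+g_3-2g_2-\psi_{j,k},\,x\rangle|\le\|E\|_{L^2}\|x\|_{L^2},
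$$

and Theorem 1 makes $\|E\|_{L^2}\le\eta$.

(b) Outside a finite set, the target equals $\sum_{i=0}^m c_iH_{t_i}$, where $t_0=0$ and $t_1,\dots,t_m$ are its discontinuities. Identity (4) holds with any real $c_i$ in place of $A$. Let $\ell_i$ send $[t_i-\delta,t_i]$ increasingly onto $[-M,M]$. Then

$$
\|\Phi\circ\ell_i-H_{t_i}\|_{L^2}^2\le\max\{\Phi(-M),\,1-\Phi(M)\}^2+\delta,
$$

which tends to $0$ as $M\to\infty$ and $\delta\to0$. Hence the sum of the $m+1$ basis functions $c_i\,\Phi\circ\ell_i$ converges to the target. $\square$

*Proof of Proposition 1.* Since $\operatorname{SoftPlus}(z)\le\log2+|z|$, the function $r\mapsto\Delta(\tilde x_r)$ is integrable. Every basis function (1) is therefore continuous, and so is any finite linear combination $G$ of them. The number $G(a_2)$ is at distance at least $A>\epsilon$ from one of $A$ and $-A$. The wavelet takes that value on an interval on one side of $a_2$. By continuity, $|G-\psi_{j,k}|>\epsilon$ at all points on that side close enough to $a_2$. $\square$

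## B Proofs of Section 5

### B.1 The Architectures

We use the models of Huang et al. (2025, Tab. 2). As in their proofs, $\sigma=\operatorname{ReLU}$ and convolutions have size two. The token $z_t$ is embedded as $x_t\in\mathbb R^d$, and

$$
\operatorname{conv}(x)_t=c_0\odot x_{t-1}+c_1\odot x_t-b,
$$

with zero padding and with $\odot$ the entrywise product. The state $h_t\in\mathbb R^{d\times N}$ starts at zero and obeys

$$
h_t=e^{\Lambda\odot(\Delta_t\mathbf 1^\top)}\odot h_{t-1}+(\Delta_t\odot\hat x_t)B_t^\top,\qquad y_t=h_tC_t,
$$

where the exponential is entrywise. The mixers differ as follows.

- **Mamba.** Here $\hat x_t=\sigma(\operatorname{conv}(x)_t)$. The vectors $B_t,C_t\in\mathbb R^N$ are affine in $\hat x_t$, and $\Delta_t=\operatorname{SoftPlus}(\operatorname{Linear}(\hat x_t))$.
- **S4D.** This is the same model with $B_t,C_t$ constant and $\Delta_t=\mathbf 1$.
- **Mamba-2.** Each of $\hat x_t,B_t,C_t$ has the form $\sigma(\operatorname{conv}(\operatorname{Linear}(x))_t)$, with its own weights. Both $\Lambda$ and $\Delta_t=\operatorname{SoftPlus}(\operatorname{Linear}(x_t))$ are scalars.

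Gating replaces $y_t$ by $\sigma(\operatorname{Linear}(x_t))\odot y_t$. The scores are an affine function of the result.

### B.2 Proof of Theorem 2

In all three models take $\Lambda=0$ and $\Delta_t=1$, so that

$$
y_t=\sum_{s\le t}\hat x_s\langle B_s,C_t\rangle.
$$

Let $K(z)\in\{0,1\}^\kappa$ be one-hot on keys and zero on values, with $K(z_0)=0$. Let $U(z)\in\{0,1\}^p$ be injective on values and zero on keys. A queried key $z_t$ occurs exactly once before time $t$, where it is followed by its value $v$. Hence

$$
\sum_{s\le t}U(z_s)\,\langle K(z_{s-1}),K(z_t)\rangle=U(v). \tag{5}
$$

It suffices to obtain $y=U(v)$ as a linear function of the layer's output. Indeed, the scores

$$
2\langle U(v'),y\rangle-\|U(v')\|^2=\|y\|^2-\|y-U(v')\|^2,\qquad v'\in V,
$$

are affine in $y$ and are uniquely maximized at $v'=v$.

**Mamba.** Embed $z$ as $(K(z),K(z),U(z))$. Let the convolution delay the first block and copy the other two, so that $\hat x_t=(K(z_{t-1}),K(z_t),U(z_t))$. Let $B_t$ and $C_t$ be the first and second blocks. By (5), the last block of $y_t$ is $U(v)$.

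**Mamba-2.** Let $J(k_i)$ be the binary expansion of $i$ in $\lceil\log_2(\kappa+1)\rceil$ bits, and let $J$ vanish on values. Embed $z$ as $(J(z),U(z))$. We have

$$
K_i(z)=\sigma\big(1-\|J(z)-J(k_i)\|_1\big),
$$

and on binary vectors the argument of $\sigma$ is affine in $J(z)$. The three convolutions can therefore produce $B_t=K(z_{t-1})$, $C_t=K(z_t)$ and $\hat x_t=x_t$. By (5), the last block of $y_t$ is $U(v)$.

**S4D.** Arrange the channels in $\kappa$ rows of length $p$, and embed $z$ as $x(i,l)=2K_i(z)+U_l(z)$. This entry is $2$ if $z=k_i$, and is $0$ or $1$ otherwise. The choice $\hat x_t=\sigma(2x_{t-1}+x_t-4)$ thus gives

$$
\hat x_t(i,l)=K_i(z_{t-1})\,x_t(i,l).
$$

Take $B_t=C_t=1$, so that $y_t=\sum_{s\le t}\hat x_s$. At the query $k_i$, row $i$ of this sum equals $U(v)$. The gate $\sigma(x_t/2)$ is $1$ on row $i$ and $0$ on the other rows. The rows of the gated output therefore sum to $U(v)$. $\square$

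### B.3 Proof of Proposition 2

Fix distinct $v,v'\in V$. Consider the inputs that begin

$$
k_1,v_1,\dots,k_\kappa,v_\kappa,\ v,\ k_i,\qquad v_1,\dots,v_\kappa\in\{v,v'\}.
$$

The state $h$ just before the query $k_i$ does not depend on $i$. At the query, $\hat x_t$, $B_t$, $C_t$ and $\Delta_t$ depend only on $i$.

The score of $v$ minus the score of $v'$ is $\langle\omega,y_t\rangle+\beta$ for some fixed $\omega$ and $\beta$. Since the decay factor is a scalar, this difference is an affine function $f_i$ of $\xi=h^\top\omega\in\mathbb R^N$. Correctness requires $f_i(\xi)>0$ when $v_i=v$, and $f_i(\xi)<0$ when $v_i=v'$.

Suppose $N<\kappa$. The linear parts of $f_1,\dots,f_\kappa$ are then linearly dependent, so $\sum_i\gamma_if_i$ equals a constant $c$ for some $\gamma\ne0$. Negating $\gamma$ if necessary, assume $c\le0$. Choose $v_i=v$ exactly when $\gamma_i>0$. Every term $\gamma_if_i(\xi)$ with $\gamma_i\neq0$ is then positive, so $c>0$, a contradiction. $\square$
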